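\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Ex}{\mathcal E}
\newcommand{\Res}{\mathcal R}
\newcommand{\T}{\mathcal T}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\Exp}{Exp}
\allowdisplaybreaks

\title{Riemannian Iterate Averaging Without an Eigengap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the streaming Riemannian average of stochastic gradient iterates when the minimizer is not unique, in the case of streaming PCA with step size $C/\sqrt n$. The iterates have excess risk at most $n^{-1/2+o(1)}$ for every $C$. For a repeated top eigenvalue and rotationally symmetric noise, we show that the rate exponent of their average is $\min(1,2\chi)$, where $\chi$ is an explicit integral depending on $C$ and on the multiplicity. The exponent can be arbitrarily close to zero, so averaging can be polynomially worse than not averaging. Geodesic averaging on the sphere can even be inconsistent. We then give a different average, with the same order of memory, that attains the rate $n^{-1+o(1)}$ for streaming $k$-PCA with bounded data, for every $k$, every spectrum and every $C$.
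\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) with step size $C/n$ is fragile, because the exponent of its rate depends on $C$ \citep{Nem}. The classical remedy is to take longer steps and average the iterates \citep{Rup,PJ}. The step size $C/\sqrt n$ is especially attractive. For smooth convex problems, its average converges at roughly the rate $1/\sqrt n$ in general and at the rate $1/n$ under strong convexity \citep{BM}.

\citet{TFBJ} extended averaging to Riemannian manifolds. Their average is a second point on the manifold, which moves a fraction $1/n$ of the way towards each new iterate. They proved that it is asymptotically optimal at a nondegenerate minimizer, for step sizes $Cn^{-\alpha}$ with $1/2<\alpha<1$. They also proposed $\alpha=1/2$ as a way of adapting to strong convexity, and used it in experiments on their main application, streaming principal component analysis (PCA) with an unknown eigengap.

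An unknown eigengap may be zero. In a convex problem the loss of strong convexity does little harm, since Jensen's inequality makes the average at least as good as the iterates are on average. PCA is not geodesically convex, and has no such protection. This leads to our question: \emph{When the eigengap vanishes, how fast does the Riemannian average converge, and can it be worse than the iterates it averages?}

It can be much worse. The iterates keep diffusing along the set of minimizers, and the average trails them at a distance of order one. On a positively curved space, moving towards a distant point contracts transversal errors only weakly, and may expand them. Our contributions are the following.
\begin{itemize}
\item For $k=1$ we find the exact rate exponent for a general class of smooth averaging rules, including the PCA algorithm of \citet{TFBJ} (Theorem~\ref{thm:main}). Every rule in the class can be arbitrarily slow. For that algorithm, the slowdown occurs for every $k$ (Proposition~\ref{prop:k}).
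\item We show that averaging with the exponential map can turn a consistent sequence of iterates into an inconsistent one, already on the two-dimensional sphere (Theorem~\ref{thm:geo}).
\item We construct an average for streaming $k$-PCA that converts the slow rate into the fast one with no assumption on the spectrum, with a non-asymptotic and dimension-free guarantee (Theorem~\ref{thm:repair}).
\end{itemize}

\subsection{Related Work}

\textbf{Averaging:} Riemannian SGD was analyzed by \citet{Bon}, and the streaming geodesic average was used for geodesically convex problems by \citet{ZS}. Besides \citet{TFBJ}, whose theorems exclude our setting, the closest work is that of \citet{DK}. They prove a central limit theorem for the Euclidean average near a manifold of minimizers, for $\alpha>3/4$ and on the event that the iterates converge to a point. The usual rate survives in that regime. The diffusion of SGD along minimizers is studied by \citet{LWA}, and the streaming mean of independent points on a manifold by \citet{ADPY}.

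\noindent\textbf{Streaming PCA:} With an eigengap, near-optimal rates for the randomized power method \citep{OK} were proved by \citet{Jain}, \citet{AL} and \citet{HNW}, using step sizes that depend on the gap. \citet{PRS} remove this dependence by averaging, for $\alpha>1/2$ and a positive gap. Their average stores an unnormalized matrix, so our negative results do not cover it. Gap-free guarantees without averaging were obtained by \citet{Sha}, by \citet{AL} for rank-one data, and by \citet{GKTY} for general data and $k=1$. We know of no earlier analysis of averaged PCA at zero eigengap.

\noindent\textbf{Techniques:} We use the telescoping argument of \citet{PJ} and the Poisson equation method \citep{BMP}. Writing a Lyapunov exponent as a stationary expectation goes back to \citet{Kha}. Our non-cancellation argument is in the spirit of \citet{Pem}.

\section{Results}\label{sec:results}

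We observe positive semidefinite $d\times d$ matrices $H_n$ with mean $H$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$. Let $k<d$. The excess risk of a $d\times k$ matrix $X$ with orthonormal columns is
\[
\Ex(X)=\lambda_1+\dots+\lambda_k-\tr(X^\top HX).
\]
With $\pol(Z)=Z(Z^\top Z)^{-1/2}$, the randomized power method and the \emph{power average} of \citet{TFBJ} are
\begin{align}
X_n&=\pol(X_{n-1}+\gamma_nH_nX_{n-1}),\qquad \gamma_n=C/\sqrt n,\label{eq:oja}\\
\tilde X_n&=\pol\big(\tilde X_{n-1}+\tfrac1nX_nX_n^\top\tilde X_{n-1}\big).\label{eq:power}
\end{align}
From a random start, $\Ex(X_n)\le n^{-1/2+o(1)}$ almost surely for every $H$ and $C>0$ (Lemma~\ref{lem:slow}).

For $k=1$ we use lower case. We consider any adapted sequence of unit vectors satisfying
\begin{equation}\label{eq:rule}
\tx_n=\tx_{n-1}+\tfrac1n\,b(c)\,(x_n-c\,\tx_{n-1})+O(n^{-2}),\qquad c=\ip{x_n}{\tx_{n-1}}.
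\end{equation}
The power average has $b(c)=c$. Renormalizing a Euclidean averaging step gives $b(c)=1$. The geodesic average has $b(\cos\theta)=\theta/\sin\theta$.

Let $m\ge2$ be the multiplicity of $\lambda_1$. Let $s^2=\E(u^\top H_1u')^2$ for orthonormal top eigenvectors $u,u'$, and put $\sigma=Cs$. For Gaussian data, $\sigma=C\lambda_1$. Define a probability measure $\nu$ on $[-1,1]$ and a number $\chi$ by
\begin{equation}\label{eq:chi}
\nu(dc)\propto(1-c^2)^{(m-3)/2}\exp\Big(\frac2{\sigma^2}\int_0^cb\Big)\,dc,
\qquad \chi=\int c\,b(c)\,\nu(dc).
\end{equation}
The assumptions below are stated in Section~\ref{sec:ass}. They hold for nondegenerate Gaussian data with $2\le m<d$ and a random start.

\begin{theorem}\label{thm:main}
Let $k=1$, let Assumptions~\ref{a:data}--\ref{a:noise} hold, and let $b\in C^2[-1,1]$ be not identically zero. Almost surely on the event $G=\{\Ex(\tx_n)\to0\}$,
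\[
\limsup_{n\to\infty}\frac{\log\Ex(\tx_n)}{\log n}=-\min(1,2\chi),
\]
and the upper limit is a limit if $\chi<1/2$. If $\chi<0$, then $\PP(G)=0$. For the power average started at an independent uniform point, $\PP(G)=1$.
\end{theorem}

The theorem has the following consequences.
\begin{itemize}
\item For the power average, $\nu$ is a Watson distribution and
\[
\chi=\frac1m\cdot\frac{{}_1F_1(3/2;\,m/2+1;\,\sigma^{-2})}{{}_1F_1(1/2;\,m/2;\,\sigma^{-2})}.
\]
This decreases from $1$ to $1/m$ as $C$ increases. For $m=2$ the exponent is always $1$. For $m\ge3$ it drops below $1$ at a critical value of $C$. For $m\ge5$ it drops below $1/2$ at a second critical value.
\item For example, take Gaussian data with $H=\mathrm{diag}(1,\dots,1,1/2)$, $d=11$ and $\gamma_n=1/\sqrt n$. The iterates have exponent at least $1/2$, while their power average has exponent $2\chi\approx0.23$.
\item No smooth rule~\eqref{eq:rule} avoids the slowdown, even with weights a larger multiple of $1/n$. Comparing $\nu$ with the case $b=0$ gives $|\chi|\le\|b\|_\infty e^{4\|b\|_\infty/\sigma^2}/\sqrt m$. For Gaussian data with $\lambda_1=1$ and any fixed $b$ and $C$, this tends to zero as $m\to\infty$. Outside $G$ the average does not converge to the minimizers at all.
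\item The result also limits what holds for small positive gaps. For Gaussian data and the power average, $\E\,\Ex(\tx_n)$ is continuous in $H$ for each $n$. So if $\chi<1/2$ and $\beta>2\chi$, no bound $O(n^{-\beta})$ holds uniformly over the nearby matrices with a positive eigengap.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Let $\F_n$ be generated by the initial points and $H_1,\dots,H_n$, and write $\E_{n}=\E[\,\cdot\mid\F_n]$. The letter $K$ denotes deterministic constants. We write $\OO(\delta_n)$ for an $\F_n$-measurable quantity bounded by $K\delta_n(1+\|H_n\|)^K$. A martingale converges almost surely on the event that its conditional variances are summable. By Kronecker's lemma, it is $o(\log n)$ on the event that they are $O(1/n)$.

We identify $X$ with the projector $P=XX^\top$, and write $P^\perp=I-P$ and $\vol(Z)=\det(Z^\top Z)^{1/2}$. For $A\succeq0$ and $t\ge0$, the singular values of $X+tAX$ are at least one. Hence the $j$th derivative in $t$ of the projector onto its range has norm at most $K_j\|A\|^j$. The same holds for the normalized vector when $k=1$. Smooth functions of the iterate therefore have Taylor remainders $\OO(\gamma_n^j)$, even for unbounded data. In particular,
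\begin{equation}\label{eq:taylor}
P_n-P_{n-1}=\gamma_n\big(P_{n-1}^\perp H_nP_{n-1}+P_{n-1}H_nP_{n-1}^\perp\big)+\OO(\gamma_n^2),
\end{equation}
and the remainder has rank at most $2k$.

We exclude the trivial case where $H$ is a multiple of $I$. Put $\mu=(\lambda_k+\lambda_{k+1})/2$, split $H-\mu I=H_+-H_-$ into positive and negative parts, and let $D=H_++H_-$. Let $\Delta>0$ be the smallest nonzero eigenvalue of $D$. It is half the eigengap if that gap is positive, and the distance from $\lambda_k$ to the nearest distinct eigenvalue otherwise. We have
\[
\Ex(P)=\|P^\perp H_+^{1/2}\|_F^2+\|H_-^{1/2}P\|_F^2.
\]
Define the \emph{residual} $\Res(P)\ge0$ by
\[
\Res(P)^2=\|P^\perp H_+\|_F^2+\|H_-P\|_F^2 .
\]
Then $\Delta\,\Ex\le\Res^2\le\|D\|\,\Ex$ and $\|P^\perp HP\|_F\le2\Res(P)$.

The next lemma says that the Riemannian gradient is affine up to an error controlled by the excess risk, whatever the spectrum.

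\begin{lemma}\label{lem:alg}
Let $\T(S)=(I-S)H_+-H_-S$, and let $P,P_0$ be orthogonal projectors of rank $k$.
\begin{enumerate}
\item[(a)] The nuclear norm of $P^\perp HP-\T(P)$ is at most $\Ex(P)$, and $\Res(P)\le2\|P^\perp HP\|_F+2\Ex(P)$.
\item[(b)] Let $S$ be a projector with the range of $P$ and the kernel of $P_0$, with $\|S\|,\|I-S\|\le2$. Then
\begin{gather*}
\|(I-S)HS-\T(S)\|_F\le4\sqrt{\Ex(P)\Ex(P_0)},\\
\Ex(P)\le\|(I-S)H_+^{1/2}\|_F^2+\|H_-^{1/2}S\|_F^2\le4\Ex(P).
\end{gather*}
\end{enumerate}
\end{lemma}

\section{Assumptions}\label{sec:ass}

Let $V$ be the top eigenspace of $H$, let $\Pi$ be the orthogonal projector onto $V$, and let $Q=I-\Pi$.

\begin{assumption}\label{a:data}
The $H_n$ are i.i.d.\ and positive semidefinite, and $\|H_1\|$ has moments of all orders. The initial point $X_0$ is uniformly distributed, and the data are independent of the initial points.
\end{assumption}

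The next assumption makes the motion along the minimizers isotropic, so that the exponent can be computed.

\begin{assumption}\label{a:sym}
We have $k<m=\dim V<d$ and $s>0$. The law of $H_1$ is invariant under conjugation by every orthogonal matrix that is the identity on $V^\perp$.
\end{assumption}

The last assumption says that some noise is transversal to the minimizers.

\begin{assumption}\label{a:noise}
The matrix $QH_1\Pi$ is not almost surely zero.
\end{assumption}

The conditions on the data hold for $H_n=H^{1/2}z_nz_n^\top H^{1/2}$ with $H\succ0$ and $k<m<d$, where $z_n$ is standard Gaussian or uniform on the sphere of radius $\sqrt d$. So the slowdown also occurs for bounded data. We do not assume that the iterates stay in any neighborhood.

\section{Proof Sketch}\label{sec:sketch}

We outline the proof of Theorem~\ref{thm:main}. Complete proofs are in the appendices. Write
\[
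y_n=Qx_n,\qquad w_n=Q\tx_n,\qquad c_n=\ip{x_n}{\tx_n},\qquad a(c)=c\,b(c).
\]
The excess risks of $x_n$ and $\tx_n$ are comparable to $|y_n|^2$ and $|w_n|^2$.

\subsection{Along the minimizers}
The iterates approach $V$ (Lemma~\ref{lem:slow}). Inside $V$, step $n$ has variance about $\sigma^2/n$ in each direction, and the average moves by order $1/n$. In logarithmic time these motions have comparable speeds. The overlap $c_n$ then behaves like a diffusion with generator
\begin{equation}\label{eq:gen}
\mathcal Lh=\tfrac{\sigma^2}2(1-c^2)h''+\psi h',\qquad \psi(c)=(1-c^2)b(c)-\tfrac{\sigma^2}2(m-1)c,
\end{equation}
whose stationary law is $\nu$ (Lemma~\ref{lem:erg}).

\subsection{Across the minimizers}
Applying $Q$ to~\eqref{eq:rule} gives
\[
w_n\approx\big(1-a(c_{n-1})/n\big)w_{n-1}+b(c_{n-1})y_{n-1}/n .
\]
The contraction factors multiply to $n^{-\chi+o(1)}$. After telescoping, the forcing term contributes an error of order $n^{-1/2}$ (Lemma~\ref{lem:rec}). In Euclidean averaging $a\equiv1$, so old errors are forgotten quickly. For the geodesic average $a=\theta\cot\theta\le1$, which is the transversal eigenvalue of the Hessian of half the squared distance. This is how curvature enters the rate.

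\subsection{Ruling out cancellation}
When $\chi<1/2$, we must show that the coefficient of the slow term is nonzero. An exponential Lyapunov function shows that $\sqrt n|w_n|$ is unbounded. Once this quantity is large, the remaining noise is unlikely to cancel it.

\section{Applications}\label{sec:app}

\subsection{Geodesic Averaging on the Sphere}

The general scheme of \citet{TFBJ}, with the exponential map of the sphere, is
\begin{equation}\label{eq:geo}
\tx_1=x_1,\qquad\tx_n=\Exp_{\tx_{n-1}}\big(\tfrac1n\Exp^{-1}_{\tx_{n-1}}(x_n)\big).
\end{equation}
Its function $b$ is singular at $c=-1$, so we treat it separately, for data supported in $V$.

\begin{theorem}\label{thm:geo}
Let $k=1$, let Assumptions~\ref{a:data} and~\ref{a:sym} hold, and suppose $H_n=\Pi H_n\Pi$. Suppose that the geodesic rule has $\chi<0$. This is the case for every $C$ if $m=2$, and for every $m\ge3$ if $\sigma\ge2.6$. Then there is a constant $\kappa>0$ such that the average~\eqref{eq:geo} satisfies
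\[
\liminf_{n\to\infty}\frac1{\log n}\sum_{t=1}^n\frac{\Ex(\tx_t)}t\ge\kappa\quad\text{almost surely.}
\]
In particular $\Ex(\tx_n)$ does not tend to zero in probability, although $\Ex(x_n)\to0$ almost surely.
\end{theorem}

The simplest instance is Gaussian data with $H=\mathrm{diag}(1,1,0)$ and any $C$. The iterates approach the equator. Whenever they pass near the antipode of the average, the shortest path to them leads towards a pole.

\subsection{The Power Average for Streaming $k$-PCA}

For general $k$ we prove a lower bound.

\begin{proposition}\label{prop:k}
Let Assumptions~\ref{a:data} and~\ref{a:sym} hold, with $d\ge m+k$ and $m\sigma^2>2$. Start~\eqref{eq:power} at an independent uniform $\tilde X_0$. For every $\beta>2k/(m-2\sigma^{-2})$,
\[
\PP\big(\Ex(\tilde X_n)\ge n^{-\beta}\big)\to1 .
\]
\end{proposition}

Thus for every $k$ and $C$ there are Gaussian problems with $\|H\|=1$ on which the exponent is arbitrarily small.

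\subsection{An Average That Needs No Eigengap}

The failures above come from averaging points that are far apart. We therefore average only while the iterates remain in one chart.

Split the times $n\le t<2n$ into consecutive \emph{runs}. A run starting at $\tau$ continues as long as $\|P_\tau^\perp X_t\|_F^2\le1/2$. The first time that violates this condition starts the next run. If the longest run is $\tau,\dots,\tau+L-1$, output
\begin{equation}\label{eq:repair}
\hat X_n=\pol\Big(\frac1L\sum_{t=\tau}^{\tau+L-1}X_t(X_\tau^\top X_t)^{-1}\Big).
\end{equation}
This is the mean in the inverse-retraction chart at $X_\tau$. It needs $O(dk)$ memory and $O(dk^2)$ operations per step. Taking $n=1,2,4,\dots$ removes the need for a horizon.

\begin{theorem}\label{thm:repair}
Suppose only that $0\preceq H_t\preceq I$ and $\E_{t-1}H_t=H$, with $X_0$ arbitrary. Let $e_n=\max_{n\le t<2n}\Ex(X_t)$. Then $\Ex(\hat X_n)\le4e_n$. Moreover, for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
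\[
\Res(\hat X_n)\le\eps_n:=K\Big(e_n+\frac{C^{-1}+Ck\log(2n/\delta)}{\sqrt n}\Big),
\]
where $K$ is a universal constant.
\end{theorem}

\begin{itemize}
\item For an individual iterate, the excess risk bounds the residual only by $\sqrt{e_n}$. Averaging removes the square root, with no dependence on the dimension or the spectrum.
\item On the same event, $\Ex(\hat X_n)\le\min(4e_n,\eps_n^2/\Delta)$. Also, simultaneously for all $\rho>0$, the squared Frobenius mass of $\hat X_n$ on eigenvalues at most $\lambda_k-\rho$ is at most $4\eps_n^2/\rho^2$.
\item If Assumption~\ref{a:data} also holds, take $\delta=n^{-2}$ and apply Lemma~\ref{lem:slow}. This gives
\[
\Ex(\hat X_n)\le n^{-1+o(1)}\quad\text{almost surely, for every $k$, $H$ and $C$.}
\]
\end{itemize}

\section{Conclusions}

Without an eigengap, Riemannian averaging can bring back the sensitivity to $C$ that averaging is meant to remove. Restricting the average to one chart restores the fast rate. Our exact exponent is limited to $k=1$ and symmetric noise. Theorem~\ref{thm:repair} is relative to the risk $e_n$ of the iterates, for which we have not proved a bound uniform in $H$. It also loses logarithmic factors when there is an eigengap. Removing these limitations remains open.

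\appendix

\section{Proof for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Any projector $S$ has $(I-S)S=0$, and hence
\begin{equation}\label{eq:id}
(I-S)HS=\T(S)-(I-S)H_+(I-S)+SH_-S .
\end{equation}

(a) The matrices $P^\perp H_+P^\perp$ and $PH_-P$ are positive semidefinite, and their traces sum to $\Ex(P)$. This proves the first claim. Let $P_\star$ project onto $k$ leading eigenvectors and put $Y=P-P_\star$. Then $\T(P)=-YH_+-H_-Y$, so $\T(P)+\T(P)^\top=-(DY+YD)$. Comparing entries in an eigenbasis gives
\[
\Res(P)=\|DY\|_F\le\|DY+YD\|_F\le2\|\T(P)\|_F,
\]
and the second claim follows.

(b) We have $S=PSP_0$ and $I-S=P_0^\perp(I-S)P^\perp$. The last two terms of~\eqref{eq:id} therefore have Frobenius norms at most $4\|P^\perp H_+P_0^\perp\|_F$ and $4\|P_0H_-P\|_F$. The Cauchy--Schwarz inequality gives the first bound. The second follows from the same factorizations, together with $P=SP$ and $P^\perp=P^\perp(I-S)$.
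\end{proof}

\section{Proofs for Section~\ref{sec:sketch}}

\subsection{The iterates}

\begin{lemma}\label{lem:slow}
Under Assumption~\ref{a:data}, for every $k$, $H$ and $C$, almost surely $\Ex(X_n)\le n^{-1/2+o(1)}$.
\end{lemma}

\begin{proof}
\emph{Local convergence.} Write $\Ex_n=\Ex(X_n)$ and $r_0=\Delta/16$. If $\Ex(P)\le r_0$, then Lemma~\ref{lem:alg}(a) and $\Res^2\ge\Delta\Ex$ give $\|P^\perp HP\|_F^2\ge\Delta\Ex(P)/16$. By~\eqref{eq:taylor}, with $P=P_{n-1}$,
\[
\Ex_n-\Ex_{n-1}=-2\gamma_n\ip{P^\perp HP}{P^\perp H_nP}+\OO(\gamma_n^2)=\OO\big(\gamma_n\Ex_{n-1}^{1/2}+\gamma_n^2\big).
\]
Let $p\ge2$ be an integer. On $\{\Ex_{n-1}\le r_0\}$, the binomial formula and Young's inequality give
\begin{align}
\E_{n-1}\Ex_n^p&\le(1-p\Delta\gamma_n/8)\Ex_{n-1}^p+K\big(\gamma_n^2\Ex_{n-1}^{p-1}+\gamma_n^{2p}\big)\notag\\
&\le(1-\Delta\gamma_n/8)\Ex_{n-1}^p+K\gamma_n^{p+1}.\label{eq:mom}
\end{align}
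Take $p=2$. By the maximal inequality for supermartingales, for a stopping time $\tau\ge N$,
\begin{equation}\label{eq:trap}
\PP\Big(\sup_{n\ge\tau}\Ex_n>r_0\Bigm|\F_\tau\Big)\le\big(\Ex_\tau^2+KN^{-1/2}\big)/r_0^2\quad\text{on }\{\tau<\infty\}.
\end{equation}
So almost surely on $\{\liminf\Ex_n=0\}$, we have $\Ex_n\le r_0$ eventually.

Since $\gamma_{n-1}/\gamma_n=1+o(\gamma_n)$, induction in~\eqref{eq:mom} gives, for fixed $N$ and $p$,
\[
\E\big[\Ex_n^p;\ \Ex_t\le r_0\text{ for }N\le t<n\big]=O(\gamma_n^p).
\]
Markov's inequality and the Borel--Cantelli lemma now give the claimed rate on the event that $\Ex_n\le r_0$ eventually.

\emph{Global convergence.} It remains to show $\liminf\Ex_n=0$. Let $B_n=(I+\gamma_nH_n)\cdots(I+\gamma_1H_1)$ and $\Gamma_n=(\lambda_1+\dots+\lambda_k)\sum_{t\le n}\gamma_t$. Almost surely,
\begin{equation}\label{eq:vol}
\log\vol(B_nX_0)=\sum_{t\le n}\big(\gamma_t\tr(H_tP_{t-1})+\OO(\gamma_t^2)\big)=\Gamma_n-\sum_{t\le n}\gamma_t\Ex_{t-1}+o(\sqrt n).
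\end{equation}
Let $\Sigma_n$ be the product of the $k$ largest singular values of $B_n$. Restart the iteration at time $N$ from a minimizer $X_\star$. By~\eqref{eq:trap} and the local result, its risk tends to zero with probability at least $1-KN^{-1/2}$. On that event, the analogue of~\eqref{eq:vol} and $\|B_N^{-1}\|\le1$ give
\[
\log\Sigma_n\ge\log\vol(B_nB_N^{-1}X_\star)=\Gamma_n+o(\sqrt n).
\]
As $N$ is arbitrary, $\log\Sigma_n\ge\Gamma_n-o(\sqrt n)$ almost surely.

Finally, $\vol(B_nX_0)\ge\Sigma_n|\det(U_n^\top X_0)|$, where $U_n$ holds the leading right singular vectors of $B_n$. The squared determinant is distributed as a fixed product of Beta variables, so its logarithm has a finite second moment. By Borel--Cantelli this logarithm is $o(\sqrt n)$. Hence~\eqref{eq:vol} gives $\sum_{t\le n}\gamma_t\Ex_{t-1}=o(\sqrt n)$, and $\liminf\Ex_n=0$.
\end{proof}

\subsection{Along the minimizers}

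In the rest of this appendix $k=1$, and Assumptions~\ref{a:data} and~\ref{a:sym} hold. Thus $D=\lambda_1I-H$ and $|y_n|\le n^{-1/4+o(1)}$. Let $u_n$ be the image of $x_n$ under a smooth map into the unit ball of $V$ that equals $\Pi x/|\Pi x|$ when $|\Pi x|\ge1/2$. Put $\bar c_n=\ip{u_n}{\tx_n}$. In one-step formulas, the symbols $x,\tx,y,w,u,c,\bar c$ without an index refer to time $n-1$.

\begin{lemma}\label{lem:erg}
Let $b$ be $C^2$ or the geodesic rule. For every $\varphi\in C[-1,1]$ and $\eps>0$ there is a smooth function $h$ such that $h_n=h(\bar c_n)$ satisfies
\begin{equation}\label{eq:poisson}
h_n-h_{n-1}=\frac{\varphi(c)-\nu(\varphi)+r_n}n+\eta_n .
\end{equation}
Here $r_n$ is predictable, and almost surely $|r_n|\le\eps+K|w|^2$ for all large $n$. The $\eta_n$ are martingale differences, with
\begin{equation}\label{eq:eta}
\eta_n=\gamma_nh'(\bar c)\ip{(\Pi-uu^\top)H_nu}{\tx}+\OO(\gamma_n|y|+\gamma_n^2).
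\end{equation}
Consequently, almost surely,
\begin{equation}\label{eq:erg}
\Big|\sum_{t=2}^n\frac{\varphi(c_{t-1})-\nu(\varphi)}t\Big|\le(\eps+o(1))\log n+K\sum_{t=2}^n\frac{|w_{t-1}|^2}t .
\end{equation}
\end{lemma}

\begin{proof}
For both kinds of rule, $|\tx_n-\tx_{n-1}|\le K/n$ and $b$ is integrable. Also $q(c)=(1-c^2)b(c)$ is continuous and vanishes at $\pm1$.

\emph{The Poisson equation.} Suppose a finite signed measure $\varrho$ on $[-1,1]$ annihilates $\mathcal Lh$ for every smooth $h$. Then $\frac{\sigma^2}2((1-c^2)\varrho)'=\psi\varrho$ as distributions on $\mathbb R$. So $(1-c^2)\varrho$ is a function of bounded variation, and it solves a first-order linear equation on $(-1,1)$. The solutions are the multiples of $(1-c^2)\,d\nu/dc$, which vanish at $\pm1$. Hence $\psi\varrho$ has no atoms. Since $\psi(\pm1)\ne0$, the measure $\varrho$ is a multiple of $\nu$. By the Hahn--Banach theorem there is a smooth $h$ with
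\[
\|\mathcal Lh-\varphi+\nu(\varphi)\|_\infty\le\eps/2 .
\]

\emph{One step.} Eventually $|\Pi x|>1/2$, and when this fails~\eqref{eq:eta} is trivial. Let $z=\Pi H_nx/|\Pi x|$ and $z_\perp=z-\ip uzu$. The vector $\Pi(x+tH_nx)$ is a positive multiple of $u+tz$. Expanding its normalization to second order and using~\eqref{eq:rule}, we get
\[
\bar c_n-\bar c=\gamma_n\ip{z_\perp}\tx-\gamma_n^2\Big(\ip uz\ip{z_\perp}\tx+\tfrac12|z_\perp|^2\bar c\Big)+\frac{q(\ip{x_n}\tx)}n+\OO\Big(\frac{|y|+\gamma_n}n\Big).
\]
We have $\E_{n-1}z=\lambda_1u$, so $\E_{n-1}z_\perp=0$ exactly. Also $z=\Pi H_nu+\OO(|y|)$. Invariance under the orthogonal maps of $V$ that fix $u$ therefore gives
\[
\E_{n-1}[\ip uzz_\perp]=O(|y|),\qquad\E_{n-1}[z_\perp z_\perp^\top]=s^2(\Pi-uu^\top)+O(|y|).
\]
Since $q$ is uniformly continuous and $\bar c-c\to0$, almost surely
\[
n\,\E_{n-1}(\bar c_n-\bar c)=\psi(c)+o(1),\qquad n\,\E_{n-1}(\bar c_n-\bar c)^2=\sigma^2(1-c^2-|w|^2)+o(1).
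\]
Taylor's formula gives $n\,\E_{n-1}(h_n-h_{n-1})=\mathcal Lh(c)+O(|w|^2)+o(1)$. With $\eta_n=h_n-\E_{n-1}h_n$, this proves~\eqref{eq:poisson} and~\eqref{eq:eta}. Summing gives~\eqref{eq:erg}, because $h$ is bounded and $\E_{n-1}\eta_n^2\le K/n$.
\end{proof}

\subsection{Across the minimizers}

Let $D^{-1}$ be the inverse of $D$ on $V^\perp$, and define the corrected error
\[
\hat w_n=w_n+\frac{b(c_n)D^{-1}y_n}{C\sqrt n}.
\]
Almost surely $\hat w_n-w_n=o(n^{-1/2})$.

\begin{lemma}\label{lem:rec}
If $b\in C^2[-1,1]$, then
\[
\hat w_n=\Big(1-\frac{a(c)}n\Big)\hat w_{n-1}+\frac{\zeta_n+\rho_n}n,
\]
where $\zeta_n$ is a martingale difference, $\rho_n$ is predictable, and
\[
\zeta_n=b(c)D^{-1}QH_nu+\OO(|y|+\gamma_n),\qquad|\rho_n|\le K\big(n^{-1/2}+|y|^3+|y|^2|w|\big).
\]
\end{lemma}

\begin{proof}
With $\xi_n=(I-xx^\top)(H_n-H)x$, we have
\begin{align*}
x_n&=x+\gamma_n\big(-Dy+\Ex(x)x+\xi_n\big)+\OO(\gamma_n^2),\\
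w_n&=(1-a(c)/n)\,w+b(c)y/n+\OO(n^{-3/2}).
\end{align*}
Since $\gamma_n/(C\sqrt n)=1/n$, the increment of the correction cancels $b(c)y/n$. What remains is
\[
n\Big[\hat w_n-\Big(1-\frac{a(c)}n\Big)\hat w_{n-1}\Big]=b(c)D^{-1}\big(Q\xi_n+\Ex(x)y\big)+\frac{b(c_n)-b(c)}{\gamma_n}D^{-1}y+\OO(n^{-1/2}).
\]
Let $\rho_n$ be the conditional mean of the right side and $\zeta_n$ its centered part. We have $\E_{n-1}\xi_n=0$, $Q\xi_n=QH_nu+\OO(|y|)$ and $\Ex(x)=O(|y|^2)$. Moreover $b(c_n)-b(c)=\OO(\gamma_n)$, with conditional mean
\[
\gamma_nb'(c)\big(\Ex(x)c-\ip{Dy}w\big)+O(1/n).
\]
Both estimates follow.
\end{proof}

\section{Proof for Section~\ref{sec:results}}

We prove Theorem~\ref{thm:main}. All statements hold almost surely on the events named.

\paragraph{Step 1: upper bounds.}
Fix an integer $n_0>2\|a\|_\infty$ and define the predictable sequence $\ell_n=\prod_{t=n_0+1}^n(1-a(c_{t-1})/t)^{-1}$. On $G$, inequality~\eqref{eq:erg} gives $\ell_n=n^{\chi+o(1)}$. By Lemma~\ref{lem:rec},
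\begin{equation}\label{eq:sum}
\ell_n\hat w_n=\hat w_{n_0}+\sum_{t=n_0+1}^n\frac{\ell_t(\zeta_t+\rho_t)}t .
\end{equation}
We have $\E_{t-1}|\zeta_t|^2\le K$ and $|\rho_t|\le t^{-1/2+o(1)}$. So on $G$, the series $\sum_tt^{-\beta-1}\ell_t(\zeta_t+\rho_t)$ converges for every $\beta>\chi-1/2$.

If $\chi\ge1/2$, Kronecker's lemma gives $\ell_n\hat w_n=o(n^\beta)$ for all such $\beta$. Hence
\begin{equation}\label{eq:fast}
|w_n|\le n^{-1/2+o(1)}.
\end{equation}
If $\chi<1/2$, then $\ell_n\hat w_n$ has a limit $W$. Summation by parts gives $\ell_n\hat w_n-W=o(n^\beta)$ for $\chi-1/2<\beta<0$. So either $W\ne0$ and $|w_n|=n^{-\chi+o(1)}$, or $W=0$ and~\eqref{eq:fast} holds.

Whenever~\eqref{eq:fast} holds, Lemmas~\ref{lem:slow} and~\ref{lem:rec} give
\begin{equation}\label{eq:rho}
|\rho_n|\le Kn^{-1/2}\quad\text{for all large }n,
\end{equation}
with a deterministic constant.

\paragraph{Step 2: $\limsup\sqrt n|\hat w_n|=\infty$ on $G$.}
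By Assumptions~\ref{a:sym} and~\ref{a:noise}, there is a unit vector $e\in V^\perp$ for which $v=\E\ip e{D^{-1}QH_1u}^2$ is positive and does not depend on the unit vector $u\in V$. Let $Z_n=\sqrt n\ip e{\hat w_n}$ and
\[
G_L=G\cap\{\limsup\sqrt n|\hat w_n|<L\}.
\]
On $G_L$, Lemma~\ref{lem:rec} and~\eqref{eq:rho} show that $Z_n-Z_{n-1}-\ip e{\zeta_n}/\sqrt n$, which is predictable, is eventually bounded by $K_L/n$. The constant $K_L$ is deterministic.

Apply Lemma~\ref{lem:erg} with $\varphi=b^2$ and $\eps=\nu(b^2)/2>0$. Conjugation by $Q-\Pi$ fixes $\Pi H_n\Pi$ and reverses the sign of $QH_n\Pi$. The leading terms of $\eta_n$ and $\zeta_n$ are therefore conditionally uncorrelated. Thus
\[
\sqrt n\,\E_{n-1}[\eta_n\zeta_n]\to0,\qquad\E_{n-1}\ip e{\zeta_n}^2=v\,b(c)^2+o(1).
\]
For $\kappa>0$, put
\[
Y_n=\kappa Z_n-\tfrac12\kappa^2vh_n,\qquad\delta_n=Y_n-Y_{n-1},\qquad p_n=\delta_n+\tfrac12\delta_n^2+\tfrac16\delta_n^3 .
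\]
On $G_L$ we have $\E_{n-1}|\delta_n|^j=O(n^{-j/2})$ for every $j$, and
\begin{align*}
n\,\E_{n-1}\delta_n&\ge-\kappa K_L-\tfrac12\kappa^2v\big(b(c)^2-\tfrac12\nu(b^2)\big)-o(1),\\
n\,\E_{n-1}\delta_n^2&\ge\kappa^2v\,b(c)^2-o(1).
\end{align*}
Hence $n\,\E_{n-1}p_n\ge\frac14\kappa^2v\,\nu(b^2)-\kappa K_L-o(1)$. For large $\kappa$ this is eventually at least one.

On $G_L$ the sequence $Y_n$ is bounded. So the compensator of $\sum_{t\le n}\exp(Y_{t-1})p_t$ grows at least like a positive multiple of $\log n$, while its martingale part is $o(\log n)$. But $\exp(Y_t)-\exp(Y_{t-1})\ge\exp(Y_{t-1})p_t$, so $Y_n\to\infty$. This contradiction shows that $\PP(G_L)=0$ for every $L$. Together with~\eqref{eq:fast}, it settles the case $\chi\ge1/2$.

\paragraph{Step 3: $W\ne0$ on $G$ when $\chi<1/2$.}
Choose $\eps>0$ with $\chi+3\eps<1/2$, and apply Lemma~\ref{lem:erg} with $\varphi=a$. Let $\Omega_N$ be the part of $G\cap\{W=0\}$ on which $|r_n|\le2\eps$ and $|\rho_n|\le Kn^{-1/2}$ for all $n>N$. These events increase to $G\cap\{W=0\}$, so it suffices to show that $\PP(\Omega_N)=0$ for $N\ge n_0$.

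Let $\tau$ be the first $n\ge N$ with $\sqrt n|\hat w_n|\ge L$. It is finite on $\Omega_N$ by Step 2. Put
\[
\Xi=\sup_{t>\tau}\Big(-\sum_{j=\tau+1}^t\eta_j-\eps\log(t/\tau)\Big).
\]
Given $\F_\tau$, the sum has variance at most $K\log(t/\tau)$. Let $R\ge1$. Apply Doob's inequality on the range $\log(t/\tau)\le R$ and on each range $2^iR<\log(t/\tau)\le2^{i+1}R$. This gives $\PP(\tau<\infty,\,\Xi>R)\le K/R$.

On $\Omega_N\cap\{\Xi\le R\}$, equation~\eqref{eq:poisson} gives $\ell_t/\ell_\tau\le K_R(t/\tau)^{\chi+3\eps}$ for all $t>\tau$, where $K_R$ does not depend on $L$. Define the predictable weights
\[
\omega_t=\mathbf 1_{\{\tau<t\}}\min\big(\ell_t/\ell_\tau,\ K_R(t/\tau)^{\chi+3\eps}\big).
\]
On that event, $W=0$ and~\eqref{eq:sum} imply
\[
L\le\sqrt\tau|\hat w_\tau|=\sqrt\tau\,\Big|\sum_{t>\tau}\frac{\omega_t(\zeta_t+\rho_t)}t\Big|\le K_R'+\sqrt\tau\,\Big|\sum_{t>\tau}\frac{\omega_t\zeta_t}t\Big| .
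\]
Given $\F_\tau$, the last term has second moment at most a constant $K_R''$. Therefore, for $L>K_R'$,
\[
\PP(\Omega_N)\le K/R+K_R''/(L-K_R')^2 .
\]
Let $L\to\infty$ and then $R\to\infty$. We conclude that $|w_n|=n^{-\chi+o(1)}$ on $G$. Since $|w_n|\le1$, this forces $\PP(G)=0$ when $\chi<0$.

\paragraph{Step 4: the power average is consistent.}
Here $\tx_n=z_n/|z_n|$, where $z_n=T_n\tx_0$ and $T_n=(I+P_n/n)\cdots(I+P_1)$. We have $\det T_n=n+1$, so $\|T_n\|\to\infty$. Since $\tx_0$ is uniform and independent of $T_n$, it follows that $|z_n|\to\infty$ in probability. The sequence $|z_n|$ is nondecreasing, so it diverges almost surely. Finally,
\[
|Qz_n|\le1+\sum_{t\le n}|z_t||y_t|/t,\qquad\sum_t|y_t|/t<\infty .
\]
Kronecker's lemma gives $|w_n|=|Qz_n|/|z_n|\to0$. \qed

\section{Proofs for Section~\ref{sec:app}}

\subsection{Proof of Theorem~\ref{thm:geo}}

Under $\nu$, the angle $\theta=\arccos c$ has density proportional to $e^{-\theta^2/\sigma^2}\sin^{m-2}\theta$ on $[0,\pi]$, and $a=\theta\cot\theta$. For $m=2$, the pole of $a$ at $\pi$ gives $\chi=-\infty$. For $m\ge3$, integration by parts gives
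\[
\chi=\frac{2\nu(\theta^2)/\sigma^2-1}{m-2}.
\]
Dropping the decreasing factor $e^{-\theta^2/\sigma^2}$ increases the second moment. The remaining density is symmetric and unimodal about $\pi/2$, so $\nu(\theta^2)\le\pi^2/4+\pi^2/12$. Thus $\chi<0$ if $\sigma^2>2\pi^2/3$, which holds for $\sigma\ge2.6$.

Since $QH_n=0$, each $y_n$ is a positive multiple of $y_0\ne0$. Let $\theta_n$ be the angle between $x_n$ and $\tx_{n-1}$. For $n\ge2$,
\[
w_n=\alpha_nw_{n-1}+\frac{\sin(\theta_n/n)}{\sin\theta_n}\,y_n,\qquad
\alpha_n=\frac{\sin(\theta_n-\theta_n/n)}{\sin\theta_n}=\cos\frac{\theta_n}n-\cot\theta_n\sin\frac{\theta_n}n .
\]
By induction, $w_n$ is also a positive multiple of $y_0$. Hence $\theta_n<\pi$, the average is well defined, and $|w_n|\ge\alpha_n|w_{n-1}|$.

Choose $L$ so large that the continuous function $\varphi=\max(a,-L)$ has $\nu(\varphi)<0$. The last expression for $\alpha_n$ gives $\alpha_n\ge1-\varphi(\cos\theta_n)/n-K/n^2$. Also $\cos\theta_n-c_{n-1}\to0$ almost surely. So
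\[
0\ge\log|w_n|\ge-\sum_{t=2}^n\frac{\varphi(c_{t-1})}t-o(\log n).
\]
Now~\eqref{eq:erg}, with $\eps=-\nu(\varphi)/2$, yields $K\sum_{t=2}^n|w_{t-1}|^2/t\ge(\eps-o(1))\log n$. Since $\Ex(\tx_t)=\lambda_1|w_t|^2$, this is the stated bound. By Fatou's lemma $\E\,\Ex(\tx_n)$ does not tend to zero. As $\Ex$ is bounded, it does not tend to zero in probability either. \qed

\subsection{Proof of Proposition~\ref{prop:k}}

By Lemma~\ref{lem:slow}, $QX_n\to0$. Let $\bar P_n$ be the projector onto the range of $\Pi X_n$, extended to a smooth function of $P_n$ outside a neighborhood of the minimizers. Then $\bar P_n-P_n\to0$.

For large $n$, write $\bar P_{n-1}=UU^\top$. The range of $\Pi X_n$ is that of $U+\gamma_nZ$, where $Z=\Pi H_nX_{n-1}(U^\top X_{n-1})^{-1}$. Put $Z_\perp=(I-UU^\top)Z$ and $J=\gamma_nZ_\perp-\gamma_n^2Z_\perp U^\top Z$. Then
\[
\bar P_n-\bar P_{n-1}=JU^\top+UJ^\top+\gamma_n^2\big(Z_\perp Z_\perp^\top-UZ_\perp^\top Z_\perp U^\top\big)+\OO(\gamma_n^3).
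\]
We have $\E_{n-1}Z_\perp=0$ and $Z=\Pi H_nU+\OO(\|QX_{n-1}\|)$. By Assumption~\ref{a:sym}, up to terms $o(1)$,
\[
\E_{n-1}Z_\perp U^\top Z=0,\qquad\E_{n-1}Z_\perp Z_\perp^\top=ks^2(\Pi-\bar P_{n-1}),\qquad\E_{n-1}Z_\perp^\top Z_\perp=(m-k)s^2I .
\]
So $n\,\E_{n-1}(\bar P_n-\bar P_{n-1})=\sigma^2(k\Pi-m\bar P_{n-1})+o(1)$.

Let $\tilde P_n=\tilde X_n\tilde X_n^\top$. The expansion~\eqref{eq:taylor}, applied to~\eqref{eq:power}, gives
\[
n\tr\big(P_n(\tilde P_n-\tilde P_{n-1})\big)=2\|\tilde P_{n-1}^\perp P_n\tilde P_{n-1}\|_F^2+o(1)\le2\tr(P_n\tilde P_{n-1})+o(1).
\]
Hence the bounded sequence $g_n=\tr(\bar P_n\tilde P_n)$ satisfies
\[
n\,\E_{n-1}(g_n-g_{n-1})\le\sigma^2k^2-(m\sigma^2-2)g_{n-1}+o(1).
\]
Its martingale part is $o(\log n)$. With $\beta_0=k/(m-2\sigma^{-2})$, summing gives $\sum_{t\le n}g_{t-1}/t\le(k\beta_0+o(1))\log n$.

Let $T_n=(I+P_n/n)\cdots(I+P_1)$, so that $\tilde X_n$ has the range of $T_n\tilde X_0$. Then
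\[
\log\vol(T_n\tilde X_0)=\sum_{t\le n}\frac{\tr(P_t\tilde P_{t-1})}t+O(1)\le(k\beta_0+o(1))\log n .
\]
So some unit vector $z_n$ in the range of $\tilde X_0$ has $|T_nz_n|\le n^{\beta_0+o(1)}$.

All singular values of $T_n$ are at least one. Hence $|QT_nz_n|\ge|Q_nz_n|$, where $Q_n$ projects onto the row space of $QT_n$. This projector has rank $d-m\ge k$ and is independent of $\tilde X_0$. The smallest singular value $s_n$ of $Q_n\tilde X_0$ is therefore almost surely positive, with a law that does not depend on $n$. The proposition follows from
\[
\Ex(\tilde X_n)\ge\Delta\,\frac{|QT_nz_n|^2}{|T_nz_n|^2}\ge\Delta\,s_n^2\,n^{-2\beta_0-o(1)}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:repair}}

All constants in this proof are universal. Put $\gamma=C/\sqrt n$ and $\Lambda=\log(2n/\delta)$. For $n\le t\le2n$ we have $\gamma/\sqrt2\le\gamma_t\le\gamma$.

\paragraph{The excess risk.}
For $t$ in a run starting at $\tau$, let $S_t=X_t(X_\tau^\top X_t)^{-1}X_\tau^\top$. This is the projector with the range of $P_t$ and the kernel of $P_\tau$. The principal angles between the two ranges satisfy $\sum_i\sin^2\theta_i\le1/2$, so
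\[
\|S_t-P_\tau\|_F^2=\sum_i\tan^2\theta_i\le1 .
\]
The mean $\bar S$ of the $S_t$ over the longest run obeys the same bound. It is the projector with the range of $\hat X_n$ and the kernel of $P_\tau$. So Lemma~\ref{lem:alg}(b) applies to each $S_t$ and to $\bar S$. The middle expression in its second display is convex in $S$, which gives $\Ex(\hat X_n)\le4e_n$.

The bound on $\Res$ is trivial if $\gamma>1/8$, because $\Res\le\sqrt{2k}$. Assume from now on that $\gamma\le1/8$.

\paragraph{Two recursions.}
Let $t-1$ lie in the run starting at $\tau$, and put $Z_t=S_tX_\tau$. Then
\[
Z_t-Z_{t-1}=\gamma_t(I-S_{t-1})H_tZ_{t-1}\big(I+\gamma_tX_\tau^\top H_tZ_{t-1}\big)^{-1}.
\]
The inverse has norm at most $4/3$, so $S_t$ is defined even if $t$ leaves the run. In Frobenius norm,
\begin{equation}\label{eq:S}
S_t-S_{t-1}=\gamma_t(I-S_{t-1})HS_{t-1}+\gamma_t\xi_t+O(\gamma^2\sqrt k),
\end{equation}
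where $\xi_t=(I-S_{t-1})(H_t-H)S_{t-1}$ has $\|\xi_t\|_F\le4\sqrt k$.

Next let $g_t=\tr(P_\tau^\perp P_t)$ and $P=P_{t-1}$. By~\eqref{eq:taylor},
\[
g_t-g_{t-1}=2\gamma_t\tr(P_\tau^\perp P^\perp HP)+\xi_t'+O(\gamma^2k),\qquad\xi_t'=2\gamma_t\tr\big(P_\tau^\perp P^\perp(H_t-H)P\big).
\]
The matrix $PP_\tau^\perp$ has rank at most $k$ and Frobenius norm at most one, so $|\xi_t'|\le2\gamma\sqrt k$. By Lemma~\ref{lem:alg}(a), the trace in the drift is within $e_n$ of
\[
\tr(P_\tau^\perp P^\perp H_+)-\tr(H_-P)+\tr(P_\tau H_-P).
\]
Each of these terms is at most $e_n$ in absolute value, by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:g}
g_t-g_{t-1}\le\xi_t'+K(\gamma e_n+\gamma^2k).
\end{equation}

\paragraph{Concentration.}
We use Theorem~3.5 of \citet{Pin}: a sum of $L$ martingale differences in a Hilbert space, each of norm at most $B$, has norm at least $r$ with probability at most $2\exp(-r^2/(2LB^2))$. For each deterministic $\tau\in[n,2n)$, consider the run that would start at $\tau$, and stop the sums of $\xi_t$ and $\xi_t'$ when it ends. Take a union bound over the at most $n^2$ pairs $(\tau,L)$. With probability at least $1-\delta$, every actual run $\tau,\dots,\tau+L-1$ satisfies
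\[
\Big\|\sum_{t=\tau+1}^{\tau+L}\xi_t\Big\|_F\le K\sqrt{kL\Lambda},\qquad\Big|\sum_{t=\tau+1}^{\tau+L}\xi_t'\Big|\le K\gamma\sqrt{kL\Lambda}.
\]
We work on this event.

\paragraph{The longest run is long.}
If a run of length $L$ ends by a violation, then~\eqref{eq:g} gives
\[
\tfrac12<g_{\tau+L}\le K\big(L\gamma e_n+L\gamma^2k+\gamma\sqrt{kL\Lambda}\big).
\]
If no run ends this way, there is a single run, of length $n$. In both cases the longest run satisfies
\begin{equation}\label{eq:L}
\frac1{\gamma L}\le K\Big(e_n+\frac1{\gamma n}+\gamma k\Lambda\Big).
\end{equation}

\paragraph{The residual.}
Divide~\eqref{eq:S} by $\gamma_t$ and sum over the longest run. Summation by parts bounds the Frobenius norm of the left side by $K(1/\gamma+\sqrt k)$. Since $\T$ is affine, Lemma~\ref{lem:alg}(b) gives
\[
\|\T(\bar S)\|_F\le K\Big(e_n+\frac1{\gamma L}+\sqrt{\frac{k\Lambda}L}+\gamma\sqrt k\Big)\le K\Big(e_n+\frac1{\gamma n}+\gamma k\Lambda\Big).
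\]
The last step uses $2\sqrt{k\Lambda/L}\le\gamma k\Lambda+1/(\gamma L)$ and~\eqref{eq:L}.

Let $\hat P=\hat X_n\hat X_n^\top$. Since $\hat P^\perp\bar S=0$ and $\bar S\hat P=\hat P$, we have $\hat P^\perp H\hat P=\hat P^\perp\T(\bar S)\hat P$. Lemma~\ref{lem:alg}(a) now gives $\Res(\hat X_n)\le2\|\T(\bar S)\|_F+8e_n$, which proves the theorem. \qed

\end{document}
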